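# The Cost per Constraint of Integer Programming When the Dimension is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

For an integer linear program with $n$ constraints and $d$ variables, Clarkson's algorithm spends $O(2^d d)$ arithmetic operations on each constraint, as $n\to\infty$. This paper shows that the true cost is $d^{2+o(1)}$, for programs with real coefficients and variables in $[-2^d,2^d]$, when arithmetic and comparisons take unit time and there is no rounding operation. For $n\ge 2^d$, every randomized algorithm needs an expected
$$\Omega(d^2n)$$
operations to decide feasibility, even if it may err with probability $1/3$. This exceeds the input size by a factor of $d$. A Las Vegas algorithm finds the optimum in an expected
$$d^2\,2^{O(\sqrt{\log d})}\,n+2^{O(d^2\log^6 d)}$$
operations. If only $k$ variables must be integral, the cost per constraint is $(k+1)d^{1+o(1)}$. The algorithm also handles arbitrary bounds on the variables, given a solver for small subproblems. The lower bound uses very long rational coefficients, and does not address bit complexity.

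## 1 Introduction

Clarkson [Cla95] gave randomized algorithms for linear and integer programming whose running times have leading terms $O(d^2n)$ and $O(2^ddn)$, for $n$ constraints and $d$ variables. Neither term depends on the length of the coefficients. The factor $2^d$ counts passes over the input: an integer optimum may need about $2^d$ constraints to determine it, and a pass may find only one of them.

Later work has mainly improved the other terms, which account for small subproblems. For integer programming see [Eis03, RR23, Pre26a]. For linear programming, a recent preprint [Pre26b] states a polynomial additive term, with leading term still $O(d^2n)$. But when $n$ is large enough, the hardness of the subproblems is irrelevant, and almost all the work goes into dismissing redundant constraints. Such a constraint is just $d+1$ numbers. Does integrality make it any harder to dismiss, and if so, by how much?

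This paper answers the question up to a factor $d^{o(1)}$, in the unit-cost model of §2.1. Suppose that $k$ of the variables must be integral, and that all lie in $[-2^d,2^d]$. Theorem 4.3 shows that every randomized algorithm needs
$$\Omega(dn\min\{k,\log n\})$$
operations, provided that $\min\{k,\log_2 n\}\ge 8\log_2 d$. Theorem 3.7 gives an algorithm with leading term
$$(k+1)\,d\,2^{O(\sqrt{\log d})}\,n .$$
So each integer variable costs roughly one more reading of the input, and as $n\to\infty$, integer programming is harder than linear programming by a factor $d^{1+o(1)}$. I know of no earlier lower bound for this problem that exceeds the input size, for a fixed bound on the variables, as $n\to\infty$.

The obstacle to a lower bound is that either answer, feasible or infeasible, can be verified in $O(dn)$ operations plus a term depending on $d$. Counting connected components [Ben83] bounds the cost of verification, and so cannot succeed. We use instead the leading monomials of [GKMS96] and the gradient argument of Grigoriev [Gri99], devised for membership in arrangements and polyhedra. Lemma 4.2 adapts that argument to a grid. It turns a fast algebraic algorithm into a Boolean decision tree that reads too few bits.

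The algorithm treats each constraint as a point, to be located among hyperplanes. Meiser's method [Mei93], as improved in [EHKS20], locates a point among $N$ hyperplanes in $O(d^3\log N)$ time. Used in §2.2, it would give $O(d^5)$ operations per constraint. Hopkins, Kane, Lovett and Mahajan [HKLM20] need only about $d\log N$ linear tests, but the tests are adaptive and cost $d$ operations each. The key idea here is to compute $O(d)$ linear forms chosen in advance, and then to compare them only in pairs, against random pivots as in quicksort. Polylogarithmically many pivots dispose of half the hyperplanes. The forms are computed for many constraints at once by fast matrix multiplication.

Several ingredients are borrowed. Scaled comparisons, and the symmetry argument in Lemma 3.5, follow [KLMZ17, KLM18]. Reweighting a test set is due to Welzl [Wel88] and Matoušek [Mat92]. That very tall matrix products take nearly linear time goes back to Lotti and Romani [LR83]; Lemma 3.1 is an explicit version, by the method of [CKSU05].

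Section 2 describes the algorithm and §3 bounds its running time. The lower bound is in §4, which needs only §2.1. Some remarks follow in §5.

## 2 Integer programming

### 2.1 The problem

Let $d\ge2$ and $0\le k\le d$. The input is a set $S$ of $n$ linear inequalities in $x\in\mathbb R^d$, an objective vector $c$, and a bound $U$. For $T\subseteq S$, let $\mathcal P(T)$ be the set of points of the box $[-U,U]^d$ that satisfy $T$. Among the points of $\mathcal P(T)$ with $x_1,\dots,x_k$ integral, let $x^*(T)$ maximize $(c\cdot x,x_1,\dots,x_d)$ lexicographically. If there is no such point, $T$ is *infeasible*. We want $x^*(S)$. For rational integer programs, a suitable box loses no generality [Cla95, §4.1].

The machine is a real RAM with unit-cost $+,-,\times,/$, comparisons and random choices, and without a floor function. For the lower bound we allow any probability distribution on algebraic computation trees [Ben83]. Each node of such a tree either does one arithmetic operation on inputs, earlier values or real constants, or branches on the sign of a value. The cost is the length of the path taken.

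Two known facts are needed. Put $K=2^k(d-k+1)$.

First, if finitely many convex sets have no common point in $\mathbb Z^k\times\mathbb R^{d-k}$, then some $K$ or fewer of them have none [AW12]. Apply this to the constraints of $T$, together with the convex set of points of the box that are better than $x^*(T)$. (Use the whole box if $T$ is infeasible.) We get $T^*\subseteq T$ with $|T^*|\le K$, such that every better point of the box with $x_1,\dots,x_k$ integral violates a member of $T^*$.

Second, given this property, Clarkson's algorithm finds $x^*(T)$ in an expected $O(Kd|T|)+(Kd)^{O(1)}$ operations, plus an expected $O(K^2\log|T|)$ *small calls*. A small call solves a subproblem with $O(K^2)$ constraints. See [Cla95], and [GW01, BG11] for this generality.

### 2.2 The algorithm

Put
$$D=d+1,\qquad m=4D,\qquad \lambda=\lceil 3\log_2(Kd)\rceil,\qquad r=C_0\,2^\lambda\lambda d,$$
where $C_0$ is a large constant. Note that $\lambda=O(k+\log d)$.

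The outer loop, in Figure 1, is Clarkson's, except that it does not scan $S$ to find violated constraints. Every point it tests lies in $\mathcal P(R)$, for one sample $R$. A constraint violated by such a point is violated by one of $d+1$ vertices of $\mathcal P(R)$. So it suffices to prepare, for each vertex $h$, a small set $S_h$ containing the constraints that $h$ violates.

```
function solve(S)
  choose R by r independent uniform draws from S;
  Q ← the vertices of P(R);  if Q = ∅ then return infeasible;
  compute the sets S_h by index(S, Q);  V* ← ∅;
  repeat
    x ← x*(R ∪ V*), by Clarkson's algorithm;
    if there is no such x then return infeasible;
    write x as a convex combination of at most d+1 points h of Q;
    V ← the constraints violated by x in the sets S_h of those points;
    V* ← V* ∪ V
  until V = ∅;
  return x
```
*Figure 1: The outer loop.*

Identify a point $x$ with $h=(1,x)\in\mathbb R^D$. Identify a constraint with the *row* $a\in\mathbb R^D$ for which violation means $a\cdot h<0$. A *cell* is a subset of $\mathbb R^D$ defined by homogeneous linear equations and strict inequalities. It is stored with the rows assigned to it, and is discarded if it has none. A point $h$ *crosses* a cell if the sign of $\alpha\cdot h$, in $\{-,0,+\}$, is not constant as $\alpha$ ranges over the cell.

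The function *split* of Figure 2 divides a cell so that few points cross the pieces. A *weak order* is an ordering that records ties. The number of rounds is $T_1=\Theta(\log^5m)$, with a constant fixed by the analysis.

```
function split(C : cell, ν : distribution on Q)
  draw h_1, ..., h_m independently from ν;  write y_j(α) = α·h_j;
  compute y_j(a) for all j and all rows a of C;
  divide C according to the signs of y_1, ..., y_m;
  repeat T_1 times
    for each current piece C' of C
      choose a pivot p uniformly among the rows of C';
      divide C' according to the weak order of the ratios
        y_j(α)/y_j(p), taken over the j with y_j(p) ≠ 0

function index(S, Q)
  for h ∈ Q do w_h ← 1; S_h ← ∅;
  divide S evenly into G = 2^λ ⌈1 + log_2 |Q|⌉ groups;
  for each group A in turn
    start with the single cell R^D, holding the rows of A;
    repeat λ times
      for each cell C crossed by some point of Q
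        split(C, ν), with ν proportional to w on the points crossing C;
    for h ∈ Q
      add to S_h the rows of each cell that contains an α with α·h < 0;
      χ_h ← the fraction of A that lies in cells crossed by h;
      w_h ← (1 + χ_h) w_h
```
*Figure 2: Building the sets $S_h$.*

The sets $S_h$ are kept as lists of cells. If $n<G$, we instead test every row against every point of $Q$.

## 3 Time complexity analysis

We first bound the cost of computing the values $y_j(a)$.

**Lemma 3.1** *The products of $n$ row vectors with one $D\times D$ matrix $H$ can be computed in $nD\,2^{O(\sqrt{\log D})}+2^{O(D)}$ operations.*

*Proof.* Let $\Gamma=\mathbb Z_2^b$, $q=2^b$, and $\Gamma^*=\Gamma\setminus\{0\}$. Arrange the coordinates of the group $E=\Gamma^{2(q-1)}$ in $q-1$ pairs. A *slot* $s$ is a pair $i$, together with nonzero values for all coordinates outside that pair. For $u,v\in\Gamma^*$, complete $s$ to an element $\mathrm{in}(s,u)$ by putting $(u,0)$ in pair $i$, and to $\mathrm{out}(s,v)$ by putting $(0,v)$ there. Let $\mathrm{mid}(i,u,v)$ have $(u,v)$ in pair $i$ and zeros elsewhere.

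Suppose $\mathrm{in}(s,u)+\mathrm{mid}(i',u',v')=\mathrm{out}(s',v)$. The zero coordinate of $\mathrm{in}(s,u)$ is nonzero in $\mathrm{out}(s',v)$, and vice versa, so both zeros lie in pair $i'$. Hence the equation holds exactly when $s=s'$, $i'$ is the pair of $s$, $u'=u$ and $v'=v$.

Now work in $E^\ell$, with tuples of slots, and index $H$ by $(\Gamma^*)^\ell$. Give each slot $s$ one row, and write its entry $u$ at $\mathrm{in}(s,u)$. In a second array, write $H_{uv}$ at $\mathrm{mid}(i,u,v)$ for every $i$. The convolution of the two arrays holds entry $v$ of the product for $s$ at $\mathrm{out}(s,v)$.

The Walsh–Hadamard transform computes the convolution with $O(bq\ell)$ operations per element of $E^\ell$. Row entries fill a fraction $(1-1/q)^{2(q-1)\ell}\ge e^{-2\ell}$ of $E^\ell$. Take $b=\lceil\sqrt{\log_2D}\,\rceil+1$, and the least $\ell$ with $(q-1)^\ell\ge D$. Then $\ell\le b$, and padding the rows loses a factor of at most $q$. The cost per entry is $2^{O(\sqrt{\log D})}$, and a last, partly filled batch costs $2^{O(D)}$. $\Box$

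The next four lemmas concern one call of *split*. Let $a$ be a uniformly random row of $C$, and follow the piece that contains it. Let $\mathcal H_t$ be the history after $t$ rounds: the points $h_j$, the signs of the $y_j(a)$, and the first $t$ pivots and weak orders. Given $\mathcal H_t$, the row $a$ and the next pivot are independent and uniform among the rows of the current piece.

Condition for now on $\mathcal H_0$. Let $J=\{j:y_j(a)\ne0\}$, and let $Z$ be the span of the $h_j$ with $j\notin J$. Write $\bar h$ for $h$ modulo $Z$. Let $W$ be the span of the $\bar h_j$, and fix coordinates on it. A *basis* is a set $B\subseteq J$ that indexes a basis of $W$. For $u\in\mathbb R^J$, define a distribution on bases, and its marginals, by
$$\pi_u(B)\propto\det(\bar h_B)^2\prod_{j\in B}e^{u_j},\qquad \sigma_j(u)=\Pr_{B\sim\pi_u}\{j\in B\}.$$
Put $u_j(a)=-2\ln|y_j(a)|$, and abbreviate $f(u(a))$ to $f(a)$. A round with pivot $p$ reveals the weak order of the coordinates of $u(a)-u(p)$. We will show that a few rounds nearly determine $\sigma(a)$. The algorithm never computes $\sigma$.

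Given a partition of $J$ into blocks, call $f:\mathbb R^J\to\mathbb R^J$ a *substitution map* if, for each block $I$:

(a) the $f_j$ with $j\in I$ depend only on the differences among the $u_i$ with $i\in I$;

(b) $\sum_{j\in I}f_j$ is constant;

(c) $f_j$ is nonincreasing in $u_i$ for $i\ne j$;

(d) for each $I'\subseteq I$, the sum $\sum_{j\in I'}f_j$ varies by at most $m$.

Condition (c) is the gross substitutes property of economics [KC82]. The map $\sigma$ is a substitution map with one block. Only (c) needs comment. By the Cauchy–Binet formula, $\sigma_j=e^{u_j}\bar h_j^{T}\big(\sum_ie^{u_i}\bar h_i\bar h_i^T\big)^{-1}\bar h_j$, and raising $u_i$ cannot increase the inverse.

Given $u,v\in\mathbb R^J$, sort each block $I$ of size at least two by decreasing $u_j-v_j$, breaking ties by index. Let $I^+$ be the first $\lceil|I|/2\rceil$ indices, and $I^-$ the rest. Let $\xi(u,v)$ be $+1$ on the sets $I^+$, $-1$ on the sets $I^-$, and $0$ on singleton blocks.

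**Lemma 3.2** *For a substitution map $f$, there is a substitution map $g$ for the partition into these halves, determined by $f$, $v$ and the weak order of $u-v$, with*
$$\|g(u)-f(u)\|_1=\xi(u,v)\cdot(f(u)-f(v)).$$

*Proof.* On singleton blocks keep $f$. For another block $I$, let $i_0$ be the last index of $I^+$. For $\theta\in\mathbb R^J$, obtain $\theta^+$ by replacing $\theta_i$ with $v_i+\theta_{i_0}-v_{i_0}$ for each $i\in I^-$. Define $g_j(\theta)=f_j(\theta^+)$ for $j\in I^+\setminus\{i_0\}$, and
$$g_{i_0}(\theta)=f_{i_0}(\theta^+)+\sum_{i\in I^-}\big(f_i(\theta^+)-f_i(v)\big).$$
In effect the indices of $I^-$ move with $i_0$ and are merged into it, so (a)–(d) are inherited. Also $\sum_{j\in I^+}g_j=\sum_{j\in I^+}f_j(v)$.

On $I$ we have $u^+\ge u$, with equality on $I^+$. By (c), $f_j(u^+)\le f_j(u)$ for $j\in I^+$. On $I$ we also have $u^+\ge v+(u_{i_0}-v_{i_0})\mathbf 1$, with equality on $I^-$. By (a) and (c), $f_i(u^+)\le f_i(v)$ for $i\in I^-$. Thus $g_j(u)\le f_j(u)$ throughout $I^+$, and the error there is $\sum_{j\in I^+}(f_j(u)-f_j(v))$.

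Define $g$ on $I^-$ symmetrically, using the first index of $I^-$. The inequalities reverse, and the error is $\sum_{j\in I^-}(f_j(v)-f_j(u))$. $\Box$

Let $\Delta_t$ be the least value of $E\|\sigma(a)-\mu\|_1$ over random vectors $\mu$ determined by $\mathcal H_t$. It is nonincreasing in $t$, and $\Delta_0\le m$.

**Lemma 3.3** *There is $t_1=O(\log^5m)$, depending only on $m$, with $\Delta_{t_1}\le1/(16m)$.*

The idea is that a round either teaches us something about $\sigma(a)$, or lets us halve the blocks at small cost.

*Proof.* Put $L_0=\lceil\log_2m\rceil$, $\Lambda=\ln(1+32m^3)$ and $T_0=\lceil256L_0^2\Lambda\rceil$. Suppose $\Delta_s\le\gamma$, where $\gamma\ge1/(16m)$. It suffices to show that $\Delta_{s+L_0T_0}\le\gamma/2$.

We construct substitution maps $f^0=\sigma,f^1,\dots,f^{L_0}$. The map $f^l$ is determined by $\mathcal H_{s+lT_0}$, its blocks have size at most $\lceil m/2^l\rceil$, and
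$$E\|f^{l+1}(a)-f^l(a)\|_1\le\gamma/(2L_0).$$
The last map has singleton blocks, so it is constant by (b), and the claim follows.

Suppose $f=f^l$ has been constructed, and put $s'=s+lT_0$. Let $X(a)$ be $f(a)$ minus its coordinatewise median given $\mathcal H_{s'}$. Medians minimize expected $\ell_1$ distance, so $E\|X(a)\|_1\le3\gamma/2$. By (d), $|X_j|\le m$. For $t\ge s'$ put $M_t=E[X(a)\mid\mathcal H_t]$.

Let $p$ be the pivot of round $t+1$, and let $g$ be given by Lemma 3.2 for $u(a)$ and $u(p)$. Since $a$ and $p$ are exchangeable given $\mathcal H_t$,
$$\begin{aligned}E\|g(a)-f(a)\|_1&=E\,\xi(a,p)\cdot(X(a)-M_t)-E\,\xi(a,p)\cdot(X(p)-M_t)\\&=E\,\big(\xi(a,p)-\xi(p,a)\big)\cdot(X(a)-M_t)\\&\le2E\|M_{t+1}-M_t\|_1 .\end{aligned}$$
The last step holds because $\mathcal H_{t+1}$ determines both sign vectors.

It remains to find a small martingale increment. Put $\delta=\gamma/(2m)$, and define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=1/(|x|+\delta)$. Then $0\le\Phi(x)\le\Lambda|x|$ for $|x|\le m$. Fix a coordinate $j$, write $Y_t$ for that coordinate of $M_t$, and put $\beta_j=E|X_j|+\delta$. Taylor's theorem and the Cauchy–Schwarz inequality give
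$$E\Phi(Y_{t+1})-E\Phi(Y_t)\ge E\,\frac{(Y_{t+1}-Y_t)^2}{2(|Y_t|+|Y_{t+1}|+\delta)}\ge\frac{(E|Y_{t+1}-Y_t|)^2}{4\beta_j}.$$
Over $T_0$ rounds the left sides sum to at most $\Lambda\beta_j$. Hence $\sum_tE|Y_{t+1}-Y_t|\le2\beta_j\sqrt{\Lambda T_0}$.

Since $\sum_j\beta_j\le2\gamma$, one of these rounds has $2E\|M_{t+1}-M_t\|_1\le8\gamma\sqrt{\Lambda/T_0}\le\gamma/(2L_0)$. Take its map $g$ as $f^{l+1}$. $\Box$

The marginals in turn control the whole distribution.

**Lemma 3.4** *For all $u,v\in\mathbb R^J$, $\ \sum_B|\pi_u(B)-\pi_v(B)|\le m\|\sigma(u)-\sigma(v)\|_1$.*

*Proof.* Up to an additive constant, $u-v=\sum_l\gamma_l\mathbf 1_{I_l}$, with $\gamma_l\ge0$ and at most $m$ nested sets $I_l$. Move linearly from $v$ to $u$, and let $X_l=|B\cap I_l|$ under the current distribution. Then $\dot\pi(B)=\pi(B)\sum_l\gamma_l(X_l-EX_l)$.

An integer variable $X$ with an independent copy $X'$ satisfies $E|X-EX|\le E(X-X')^2=2\operatorname{Var}X$. So $\|\dot\pi\|_1\le2\sum_l\gamma_l\operatorname{Var}X_l$.

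For $i\ne j$, the events $i\in B$ and $j\in B$ have covariance $\partial\sigma_j/\partial u_i\le0$. As $|B|$ is constant and the sets are nested, $\operatorname{Cov}(X_l,X_{l'})\ge0$. Therefore the derivative of $EX_l$, which is $\sum_{l'}\gamma_{l'}\operatorname{Cov}(X_l,X_{l'})$, is at least $\gamma_l\operatorname{Var}X_l$.

Integrating, $\|\pi_u-\pi_v\|_1\le2\sum_l\sum_{j\in I_l}(\sigma_j(u)-\sigma_j(v))$. By (b), each inner sum is at most $\frac12\|\sigma(u)-\sigma(v)\|_1$. $\Box$

We now drop the conditioning on $\mathcal H_0$.

**Lemma 3.5** *Let $h$ be drawn from $\nu$, independently of $a$ and of the call to split. With probability at least $1/2$, $h$ does not cross the final piece containing $a$.*

*Proof.* Put $z_j=\bar h_j/y_j(a)$ for $j\in J$. We exclude three unlikely events.

First, say that $h$ is *covered* if $h\in Z$, or if $a\cdot h\ne0$ and $\bar h/(a\cdot h)=\sum_j c_jz_j$ with $\sum_j|c_j|\le D$. Fix $a$, and treat $h_0=h,h_1,\dots,h_m$ alike. Among those orthogonal to $a$, choose a basis of their span. Reduce the others modulo that span, divide each by its product with $a$, and choose among them a basis of their span with largest volume. Break ties at random. At most $D$ of the $m+1$ indices are chosen. If $0$ is not chosen, then $h$ is covered, by Cramer's rule. By symmetry, $h$ fails to be covered with probability at most $1/4$.

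Second, call a basis $B$ *good* for $a$ if every $z_j$ has coefficients at most $2m$ in absolute value with respect to $z_B$. Note that $\pi_{u(a)}(B)\propto\det(z_B)^2$. So if $B$ is not good, some basis obtained from it by one exchange is more than $4m^2$ times as likely. A basis has at most $m^2/4$ such neighbors. Hence a sample from $\pi_{u(a)}$ is good for $a$ except with probability $1/16$.

Let $a'$ be an independent copy of $a$ given $\mathcal H_{t_1}$. By Lemmas 3.3 and 3.4, the expected total variation distance between $\pi_{u(a)}$ and $\pi_{u(a')}$ is at most $m\Delta_{t_1}\le1/16$. So a sample from $\pi_{u(a')}$ is good for $a$ except with probability $1/8$. By averaging, we may fix a basis $B$, determined by $\mathcal H_{t_1}$, with the same guarantee.

Third, suppose $\bar h\in W$, and write $\bar h=\sum_{i\in B}\mu_i\bar h_i$. On the piece containing $a$ we have $\alpha\cdot h=\sum_i\mu_iy_i(\alpha)$, and each term has constant sign. Put $\tau_i(\alpha)=|\mu_iy_i(\alpha)|$. For $i,j$ with $\mu_i\mu_j\ne0$ and for $1\le l\le m^3$, consider
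$$\phi(\alpha)=\tau_i(\alpha)/\tau_j(\alpha)-l/m^3 .$$
There are at most $m^5$ such functions, and they are determined by $h$ and $\mathcal H_{t_1}$.

A round with pivot $p$ makes the sign of $\phi(\alpha)-\phi(p)$ constant on each new piece. If $\phi(p)$ and $\phi(a)$ have the same sign and $|\phi(p)|\le|\phi(a)|$, then $\phi$ has constant sign on the new piece containing $a$. As $a$ and $p$ are independent and identically distributed given the past, this has conditional probability at least $\frac13\cdot\frac12$. So after $O(\log m)$ further rounds, every $\phi$ has constant sign on that piece, except with probability $1/8$. This fixes $T_1$.

The three exceptions have total probability at most $1/2$. Suppose none occurs. If $h\in Z$, then $\alpha\cdot h=0$ on the piece. Otherwise, since $h$ is covered and $B$ is good, $\tau_i(a)\le2mD|a\cdot h|\le m^2|a\cdot h|$ for all $i$. Let $j$ maximize $\tau_j(a)$. On the final piece, each ratio $\tau_i/\tau_j$ stays within $m^{-3}$ of its value at $a$. Therefore
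$$\left|\frac{\alpha\cdot h}{\tau_j(\alpha)}-\frac{a\cdot h}{\tau_j(a)}\right|\le\frac D{m^3}<\frac1{m^2}\le\frac{|a\cdot h|}{\tau_j(a)},$$
and $\alpha\cdot h$ has the sign of $a\cdot h$. $\Box$

Let $V(h)$ be the set of constraints of $S$ violated by $h$.

**Lemma 3.6** *The function index returns sets $S_h\supseteq V(h)$ with $E\max_{h\in Q}|S_h\setminus V(h)|\le6n/2^\lambda$. It takes*
$$\lambda d\,2^{O(\sqrt{\log d})}\,n+|Q|^{O(1)}2^{O(\lambda d\log^6d)}$$
*operations.*

*Proof.* We may assume $n\ge G$. The inclusion is immediate, and every row of $S_h\setminus V(h)$ lies in a cell crossed by $h$.

A point that does not cross a cell crosses none of its pieces. So, applying Lemma 3.5 at each of the $\lambda$ levels, the $w$-weighted mean of $\chi_h$ for a group has expectation at most $2^{-\lambda}$, given the earlier groups. The final total weight thus has expectation at most $|Q|(1+2^{-\lambda})^G$.

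Since $1+\chi\ge2^\chi$ on $[0,1]$, the final $\log_2w_h$ is at least the sum of $\chi_h$ over the groups. By Jensen's inequality, the largest such sum has expectation at most
$$\log_2|Q|+2^{-\lambda}G\log_2e\le3G/2^\lambda .$$
Each group has at most $2n/G$ rows, which gives the first bound.

At each level, a row takes part in four products as in Lemma 3.1, and in $T_1$ sorts of at most $m$ numbers. To group rows by weak order, run a fixed merge sort with three-way comparisons, compare adjacent items, and follow the outcomes down a trie. This costs $O(m\log m)$ per row and round, and accounts for the first term.

A group produces at most $(3^mm^{mT_1})^\lambda=2^{O(\lambda d\log^6d)}$ cells, each defined by $O(\lambda mT_1)$ conditions. Whether $\alpha\cdot h$ takes a given sign on a cell is a linear feasibility problem in $D$ variables, which exhaustive search solves in $(\lambda d)^{O(d)}$ operations. This work, and the additive term of Lemma 3.1 for each cell, fall within the second term. $\Box$

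**Theorem 3.7** *The function solve finds $x^*(S)$, or reports infeasibility, in an expected*
$$(k+1)\,d\,2^{O(\sqrt{\log d})}\,n+2^{O((k+\log d)\,d\log^6d)}$$
*operations, plus an expected $O(K^3\log n)$ small calls. If $U\le2^d$, the displayed bound includes the cost of those calls. The constants are absolute.*

*Proof.* In each iteration $V$ consists of all the constraints of $S$ that $x$ violates, so the answer is correct. If $V$ is nonempty, then $x$ is better than $x^*(S)$, or $S$ is infeasible. Either way $V$ contains a member of $S^*$ that is not yet in $V^*$. There are therefore at most $K+1$ iterations.

Each vertex of $\mathcal P(R)$ is determined by $d$ of the draws and box facets. There are at most $(r+2d)^d=2^{O(\lambda d)}$ choices, and $Q$ is found by trying them all. Condition on the draws in one choice. If the point they determine violates more than $n/2^\lambda$ constraints, it satisfies the other draws with probability at most $\exp(-(r-d)/2^\lambda)$. For large $C_0$, a union bound shows that some vertex violates that many constraints with probability at most $2^{-\lambda}$. With Lemma 3.6,
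$$E\max_{h\in Q}|S_h|\le8n/2^\lambda .$$

To write $x$ as a convex combination, shoot a ray through $x$ from a vertex of the smallest face containing $x$, and recurse in the smaller face where the ray exits. This takes $|Q|r^{O(1)}$ operations.

Always $|R\cup V^*|\le r+K(d+1)\max_h|S_h|$. So the scans and the runs of Clarkson's algorithm take an expected $O(K^3d^2n/2^\lambda)=O(n)$ operations, apart from small calls and terms independent of $n$. Adding the cost of *index* gives the bound.

If $U\le2^d$, a small call can try every value of the integer variables and every vertex of the remaining linear program. All the calls together then cost an expected $X\log n$, with $X=2^{O(kd+d\log d)}$, and $X\log n=O(n+X^2)$. $\Box$

## 4 A lower bound

### 4.1 The instances

Let $U=2^d$ and $\beta=\min\{k,\log_2n\}$. Assume that $d$ is large and that $\beta\ge8\log_2d$. Put $\kappa=\lfloor\beta/2\rfloor$. Let $s$ be the largest power of two with $\kappa+2s+1\le d$, and put $N=2^\kappa/s$. Then $s\ge d/16$ and $\log_2N\ge\beta/4$.

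We use $\kappa$ of the integer variables, written $z$, and $2s+1$ other variables, written $y=(u,v,w)\in\mathbb R^s\times\mathbb R^s\times\mathbb R$. For $1\le j\le s$ and $1\le l\le N$, define the integer point
$$q_{j,l}=\big(e_j,\ -(4l-1)e_j,\ 2l(2l-1)\big),$$
where $e_j$ is a unit vector. Its coordinates are at most $4N^2\le U$ in absolute value. There are $2^\kappa$ such points, and we also index them as $q_\zeta$ for $\zeta\in\{0,1\}^\kappa$.

The *fixed* constraints are $0\le z_i\le1$ and, for each $\zeta$ and each coordinate $i$ of $y$,
$$\pm(y_i-q_{\zeta,i})\le2U\Big(\sum_{\zeta_j=0}z_j+\sum_{\zeta_j=1}(1-z_j)\Big).$$
They force $y=q_z$, and allow each of these points. They number at most $3d\sqrt n\le n/4$.

Let $n'=gN$ be the largest multiple of $N$ not exceeding $3n/4$, so that $n'\ge n/2$. Given reals $t_{ij}$, for $1\le i\le n'$ and $1\le j\le s$, add the constraints
$$\sum_{j=1}^s\big(t_{ij}^2u_j+t_{ij}v_j\big)+w\ge0,\qquad 1\le i\le n'.$$
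Pad with trivial constraints to make $n$ in all. There are $L=sn'\ge dn/32$ parameters $t_{ij}$, and the instance is computed from them in $O(L)$ operations.

**Lemma 4.1** *The instance is infeasible exactly when, for every $j$ and $l$, some $t_{ij}$ lies in the open interval $(2l-1,2l)$.*

*Proof.* At $q_{j,l}$, constraint $i$ reads $(t_{ij}-2l+1)(t_{ij}-2l)\ge0$. $\Box$

Number the parameters $t_1,\dots,t_L$. We will set
$$t_i=2\ell_i+\omega_i\epsilon_i,\qquad\epsilon_i=\eta^{M^i},$$
with *labels* $\ell_i\in\{1,\dots,N\}$, *signs* $\omega_i=\pm1$, a large integer $M$, and a small rational $\eta>0$. A *class* consists of the parameters with a given column $j$ and a given label. By Lemma 4.1, the instance is infeasible exactly when every class contains a negative sign.

### 4.2 The bound

The aim is to show that an algorithm pays about $\log N$ operations for each sign that influences its path.

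Let $F\ne0$ be a polynomial in $t$ of degree less than $M$, and expand $F(2\ell+x)$ in $x$. Distinct monomials $x^\rho$ in it have distinct weights $\sum_i\rho_iM^i$. The term of least weight is the *leading term* of $F$ at $\ell$. For small $\eta$, it gives the sign of $F$ at each of our inputs with labels $\ell$. The leading term of a product is the product of the leading terms.

**Lemma 4.2** *Suppose $F$ is computed by $\tau$ additions, subtractions and multiplications. For $0<\theta\le1$, the number of label vectors $\ell$ at which its leading term involves at least $\theta L$ variables is at most $2^{O(\tau)+L}N^{(1-\theta)L}$.*

*Proof.* Fix the set $I$ of variables involved, and the labels outside $I$. There are at most $2^LN^{(1-\theta)L}$ ways to do so. We show that at most $2^{O(\tau)}$ label vectors agree with these choices.

Set $t_i=2\ell_i+\epsilon_i$ for $i\notin I$, and consider the following system in the remaining unknowns:
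$$\epsilon_i\,\frac{\partial F}{\partial t_i}(t)=F(t),\qquad i\in I.\tag{1}$$
Let $\ell$ be one of the label vectors being counted, with leading term $\gamma x^\rho$. Substitute $t_i=2\ell_i+\epsilon_ix_i$, where $x_i=1$ for $i\notin I$, and divide by $\gamma\epsilon^\rho$. Then $F$ becomes $x^\rho$ plus $\eta$ times a polynomial in $x$ and $\eta$. At $\eta=0$, system (1) becomes
$$x^\rho(\rho_i/x_i-1)=0,\qquad i\in I.$$
Since $\rho_i\ge1$ on $I$, the point with $x_i=\rho_i$ is a solution, and the Jacobian there is diagonal and nonsingular.

By the implicit function theorem, for small $\eta$ system (1) has a nonsingular solution that tends to $2\ell$ as $\eta\to0$. So for one sufficiently small $\eta$, different label vectors give different isolated complex solutions of the same system.

The Baur–Strassen theorem [BS83] says that $F$ and all its first partial derivatives can be computed together in $O(\tau)$ operations. Introduce an unknown for the result of each operation. Then (1) is equivalent to $O(\tau)$ equations of degree at most two, together with linear equations. By Bézout's inequality, the number of isolated solutions is at most the product of the degrees [BCS97], which is $2^{O(\tau)}$. $\Box$

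**Theorem 4.3** *There are constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$, $U=2^d$, and $\min\{k,\log_2n\}\ge8\log_2d$. Any randomized algebraic computation tree that decides feasibility, with error probability at most $1/3$ on every input, has expected cost at least*
$$c_0\,dn\min\{k,\log_2n\}$$
*on some input with rational coefficients.*

*Proof.* Let $\tau=\lfloor c_1L\log_2N\rfloor$, for a small constant $c_1$ chosen below. Suppose the expected cost is at most $\tau/40$ on all the instances of §4.1 with rational parameters. We derive a contradiction, which proves the theorem since $L\log_2N\ge dn\beta/128$.

Prefix each tree with the computation of the instance from $t$. For large $d$, and hence large $N$, this takes at most $\tau/2$ steps. Cut the trees off at depth $\tau$, answering "feasible" there. By Markov's inequality, the answer "infeasible" now has probability at least $2/3-1/20$ on infeasible instances, and at most $1/3$ on feasible ones. The gap exceeds $1/4$.

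Call $\ell$ *balanced* if every class has exactly $g$ members. The number of balanced vectors is $(n'!/g!^N)^s\ge(N/e)^L$. Choose a balanced $\ell$ uniformly. Form $\omega$ by giving one uniformly random member of each class a negative sign, and all others positive signs. Form $\omega'$ from $\omega$ by removing the negative sign from one uniformly random class. The first instance is infeasible and the second is feasible. We show that the probability of distinguishing them is too small.

Fix one tree. Represent each computed value by a numerator and a denominator, both polynomials in $t$. A division by an identically zero value ends the path. For each of the at most $3^\tau$ paths, let $F$ be the product of all the nonzero numerators and denominators of the values tested on it. Then $F$ is computed in $O(\tau)$ steps without division. Its degree is less than $M=4^{\tau+1}$, which does not depend on the tree.

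Call $\ell$ *bad* if, for some path, the leading term of $F$ at $\ell$ involves at least $L/50$ variables. By Lemma 4.2, the fraction of balanced vectors that are bad is at most
$$3^\tau\,2^{O(\tau)+L}\,e^L\,N^{-L/50}.$$
This is below $1/100$ when $c_1$ is small and $N$ is large.

If $\eta$ is below a threshold that depends on the tree, every test is decided by leading terms, for all labels and signs. Fix a rational $\eta$ that is below the threshold for a set of trees of probability at least $99/100$. Take such a tree, and an $\ell$ that is not bad. The outcome of a test depends only on the $\omega_i$ whose variables occur in the leading terms of its numerator and denominator. All these variables occur in the leading term of $F$. So the run is simulated by a decision tree that reads at most $L/50$ of the signs.

Run this decision tree on $\omega$. Fix a class, and the signs outside it. Suppose that, when all its answers within the class are positive, the tree reads $j$ members of the class. Then it finds the negative sign there with probability $P=j/g$. Its expected number of reads in the class is at least $(1+\dots+j)/g\ge gP^2/2$.

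Let $\bar P$ be the mean of $P$ over the classes and the outside signs. Summing over the $L/g$ classes and using convexity gives $L/50\ge L\bar P^2/2$, so $\bar P\le1/5$. The runs on $\omega$ and $\omega'$ agree unless the first reads the sign that was changed, and this has probability $\bar P$.

The gap is therefore at most $1/100+1/100+1/5<1/4$, a contradiction. $\Box$

**Corollary 4.4** *Let $U=2^d$, and let $T(n,d,k)$ be the least worst-case expected cost of a Las Vegas algorithm in the model of §2.1. As $d\to\infty$, uniformly in $k$, the lower and upper limits of $T(n,d,k)/n$ as $n\to\infty$ are both $(k+1)d^{1+o(1)}$. For $k=d$ they lie between $\Omega(d^2)$ and $d^2\,2^{O(\sqrt{\log d})}$.*

*Proof.* Theorem 3.7 gives the upper bound, and Theorem 4.3 gives the lower bound when $k\ge8\log_2d$. For smaller $k$, a bound of $\Omega(dn)$ suffices. Force $x=\mathbf 1$ with $2d$ constraints, and let the others be $a_i\cdot x\le0$, with all entries zero except possibly a single $1$. To declare the all-zero instance feasible without error, an algorithm must read every one of these entries. $\Box$

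## 5 Concluding remarks

The two bounds differ by a factor $2^{O(\sqrt{\log d})}$, which comes from Lemma 3.1. If very tall matrix products could be computed with polylogarithmically many operations per entry, the gap would be polylogarithmic. The additive term in Theorem 3.7 is large, so the algorithm settles the leading coefficient but is not a practical method.

The hard instances need only $\kappa$ binary variables, and the others may be continuous. They do need points with large coordinates, so Theorem 4.3 does not apply to programs in which every variable is binary. The cost per constraint of those programs remains open.

The coefficients of the hard instances grow very quickly with $n$. The lower bound therefore concerns operation counts that, like the leading terms of [Cla95], do not depend on the length of the coefficients. It does not exclude faster algorithms for short coefficients, or for machines that can round.
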